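\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\negl}{\mathrm{negl}}

\title{Carbon Copying Onto Rotated Dirty Paper:\\ The Capacity at High SNR and INR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transmitter knows a white complex Gaussian interference noncausally. It sends a common message to a family of receivers that see this interference rotated by every phase in an arc $[-\theta_0,\theta_0]$. Equivalently, it performs dirty paper coding while knowing a constant interference phase only to within $\pm\theta_0$.

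For every fixed $\theta_0>0$ we determine the capacity up to a term that vanishes when the signal-to-noise ratio (SNR) and the interference-to-noise ratio (INR) both grow, at arbitrary relative speeds. For example, if $\theta_0\le\pi/2$ and $\mathrm{INR}\gg\mathrm{SNR}\gg1$, the capacity is $\frac12\log\frac{\mathrm{SNR}}{2(1+\sin\theta_0)}+o(1)$. It follows that, at high SNR and INR, knowing the phase to any fixed precision is worth at most half a bit more than not knowing it at all.

The main contribution is the converse, which no bound based on two receivers can give. It uses the continuum of receivers to show that a good code, of any block length, must be approximately linear at most scales.
\end{abstract}

\section{Introduction}

Channels whose random state is known in advance to the transmitter were analyzed by Gel'fand and Pinsker \cite{GP}. Costa \cite{Costa} showed that when the state is an additive Gaussian interference, this knowledge removes its effect entirely. Costa's code, however, is matched to the interference as it arrives at the receiver. A transmitter that has learned an interfering signal usually knows only approximately what the propagation path does to it.

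Khisti, Erez, Lapidoth and Wornell \cite{KELW} treated this \emph{robust dirty paper coding} problem as a multicast problem, with one receiver for each possible version of the interference; see also \cite{MDT}. They found the high-SNR capacity when the interference gain takes one of two values. Their converse bounds a sum of conditional output entropies by a joint entropy. Rini and Shamai \cite{RScc} developed this method into constant-gap results for two gains and for geometrically separated gains, and Kao and Sabharwal \cite{KS} applied it to vector channels.

Real uncertainty is a continuum, and its most basic form is an unknown phase. Grover and Sahai \cite{GS} studied this case. They obtained an upper bound from the two phases $0$ and $\pi$, and a lower bound by time-sharing over sectors of phases. They left open the improvement of both bounds, and noted that the two-point argument is inadequate for strong interference. Rini and Shamai \cite{RSph} found the capacity to within a constant in a different model, with real-valued interference and a phase drawn anew in each symbol. In the related broadcast problem, Davoodi and Jafar \cite{DJ} do exploit a continuum of channels, but their converse needs fresh uncertainty in each symbol and determines only the degrees of freedom.

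This paper considers a constant phase that is known to lie in a given arc. For every arc of positive length we find the capacity to within $o(1)$ as the SNR and the INR tend to infinity. The answer differs from what two receivers suggest. When the INR is large but much smaller than the SNR, the two-point bound allows a gain from phase knowledge that diverges as the arc shrinks. The true gain never exceeds half a bit in our limit. When the interference is much stronger than the signal and the phase is completely unknown, the capacity is asymptotically one bit below the time-sharing rate of two receivers.

Our code reflects a quantization error of the interference, so that every receiver finds it confined to half of the real dimensions. Alignment within real subspaces of a complex signal space goes back to \cite{CJW}. The converse shows that nothing does better. It borrows several known ideas: the relation between mutual information and estimation error \cite{GSV}, the Hermite argument that nearly additive score functions are nearly linear \cite{Brown,Barron}, resampling along the fibers of a projection \cite{KT}, the sublinear entropy growth of random walks in spaces of polynomial growth \cite{KV}, and the analysis of entropy scale by scale \cite{Hochman}. All estimates here are uniform in the block length.

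Section~\ref{sec:model} defines the model. Section~\ref{sec:cap} states the results and gives the coding scheme, and Section~\ref{sec:concl} concludes. The converse is proved in the Appendices.

\section{Multicast Channel Model}
\label{sec:model}

We identify $\mathbb C^n$ with $\mathbb R^N$, where $N=2n$, and write $\jj=\sqrt{-1}$. Inner products and dimensions of subspaces are real. A \emph{standard} Gaussian vector has independent $\mathcal N(0,1)$ real coordinates. Logarithms are natural, and rates are per complex symbol.

Fix $\theta_0\in(0,\pi]$. For each $\theta\in[-\theta_0,\theta_0]$ there is a receiver that observes
\begin{equation}
Y_\theta=X+e^{\jj\theta}S+Z\in\mathbb C^n .
\label{eq:model}
\end{equation}
Here $Z$ and $S/\sqrt Q$ are independent standard Gaussian vectors.

\begin{defn}
A code of length $n$ and rate $R$ has a message $W$, uniform on $\lceil e^{nR}\rceil$ values and independent of $(S,Z)$, an encoder $X=X(W,S)$ with $\E\|X\|^2\le NP$, and one decoder $\hat W_\theta(Y_\theta)$ for each $\theta$. The rate $R$ is achievable if there is a sequence of such codes with $\sup_\theta\Pr\{\hat W_\theta\ne W\}\to0$. The capacity $C(P,Q,\theta_0)$ is the supremum of the achievable rates.
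\end{defn}

Thus $P$ is the SNR and $Q$ is the INR. The case $\theta_0=\pi$ is the channel of \cite{GS}. The decoder we construct does not use $\theta$, so the results also hold when the receiver does not know the phase.

\section{The Capacity at High SNR and INR}
\label{sec:cap}

Let $\nu=\min\{P,Q\}$. Call $(D,k)$ \emph{admissible} if $|k|<D\le\nu$, and put
\begin{align}
c&=k+\sqrt{(P-D)(Q-D)},\label{eq:c}\\
R(D,k,\theta)&=\log\frac{P+Q+2c\cos\theta}{Q}+\frac12\log\frac{D^2-k^2}{4(D+k\cos\theta)} .
\label{eq:R}
\end{align}
Note that $|c|<\sqrt{PQ}$. Define
\begin{equation}
R^*(P,Q,\theta_0)=\max_{(D,k)\ \text{admissible}}R\bigl(D,k,\min\{\theta_0,\pi/2\}\bigr).
\label{eq:Rstar}
\end{equation}

\begin{thm}
\label{thm:main}
For every fixed $\theta_0\in(0,\pi]$,
\[
C(P,Q,\theta_0)=R^*(P,Q,\theta_0)+o(1)\qquad\text{as }\min\{P,Q\}\to\infty ,
\]
uniformly in the ratio $Q/P$.
\end{thm}

The maximum is explicit in the main cases of interest. For $\theta_0\ge\pi/2$ it is attained at $D=\nu$, $k=0$. For $\theta_0\le\pi/2$ we have
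\begin{equation}
\max_{|k|<D}\frac{D^2-k^2}{4(D+k\cos\theta_0)}=\frac{D}{2(1+\sin\theta_0)} ,
\label{eq:maxk}
\end{equation}
and $c=o(P+Q)$ whenever $Q/P$ tends to $0$ or $\infty$. This gives the following.

\begin{corol}
\label{cor:explicit}
Fix $\theta_0$ and let $\nu\to\infty$. If $\theta_0\ge\pi/2$, then
\begin{equation}
C=\log\Bigl(1+\frac PQ\Bigr)+\frac12\log\frac{\nu}{4}+o(1).
\label{eq:blind}
\end{equation}
If $0<\theta_0\le\pi/2$ and $Q/P$ tends to $0$ or $\infty$, then
\begin{equation}
C=\log\Bigl(1+\frac PQ\Bigr)+\frac12\log\frac{\nu}{2(1+\sin\theta_0)}+o(1).
\label{eq:extreme}
\end{equation}
\end{corol}

\begin{corol}
\label{cor:half}
For every fixed $\theta_0\in(0,\pi]$, $C(P,Q,\theta_0)\le C(P,Q,\pi)+\frac12\log2+o(1)$ as $\nu\to\infty$.
\end{corol}

Corollary~\ref{cor:half} is verified at the end of the next subsection.

\subsection{The Lower Bound}

\begin{thm}
\label{thm:lower}
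For all $P,Q>0$, all $\theta_0$, and every admissible $(D,k)$,
\begin{equation}
C\ge\min_{|\theta|\le\theta_0}\Bigl\{\log\frac{m_\theta}{Q}+\frac12\log\frac{D^2-k^2}{v_\theta}\Bigr\},
\label{eq:lower}
\end{equation}
where $m_\theta=P+Q+1+2c\cos\theta$ and $v_\theta=1+4(D+k\cos\theta)$.
\end{thm}

\begin{IEEEproof}
Fix a small $\delta>0$. Implied constants in this proof depend on $P,Q,D,k$.

{\bf Codebook Generation:} An \emph{entry} is a pair $u=(\Omega,\zeta)$, where $\Omega$ is a Haar distributed unitary $n\times n$ matrix and $\zeta$ is an independent standard Gaussian vector. For $s\in\mathbb C^n$ write
\[
\Omega^*\bigl(s-\sqrt{Q-D}\,\zeta\bigr)=\xi_1+\jj\xi_2,\qquad \xi_1,\xi_2\in\mathbb R^n .
\]
Say that $u$ \emph{matches} $s$ if the Gram matrix of $\xi_1,\xi_2,\mathrm{Re}\,\Omega^*\zeta,\mathrm{Im}\,\Omega^*\zeta$, divided by $n$, is entrywise within $\delta$ of $\mathrm{diag}(D+k,D-k,1,1)$.

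By Gaussian typicality, the set of vectors matched by a random entry has expected volume at least $(2\pi e\sqrt{D^2-k^2})^ne^{-O(\delta)n}$. Each such vector has $\|s\|^2=N(Q+O(\delta))$. By unitary invariance, the probability of a match depends only on $\|s\|$. Hence there is a radius $\rho$, with $\rho^2=N(Q+O(\delta))$, at which this probability is at least $e^{-n(R_0+O(\delta))}$, where
\[
R_0=\log\bigl(Q/\sqrt{D^2-k^2}\bigr).
\]
Give each message a bin of $e^{n(R_0+O(\delta))}$ independent entries, enough to contain a match with probability tending to one.

{\bf Encoding:} Let $S^0=\rho S/\|S\|$. Find an entry in the bin of $W$ that matches $S^0$, and send
\[
X=\sqrt{P-D}\,\zeta+\Omega(\xi_1-\jj\xi_2).
\]
If there is none, send $0$. In both cases $\|X\|^2\le N(P+O(\delta))$.

{\bf Decoding:} Put $b_\theta=\sqrt{P-D}+e^{\jj\theta}\sqrt{Q-D}$. Then
\begin{equation}
Y_\theta=b_\theta\zeta+2e^{\jj\theta/2}\Omega\bigl(\xi_1\cos\tfrac\theta2-\xi_2\sin\tfrac\theta2\bigr)+Z+e^{\jj\theta}(S-S^0).
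\label{eq:aligned}
\end{equation}
The second term lies in a subspace of dimension $n$, whatever $\theta$ is. The last has norm $O(\delta\sqrt n)$ with high probability. Let $\cB(u,\theta,\delta')$ be the set of $y$ such that, with $y'=e^{-\jj\theta/2}\Omega^*(y-b_\theta\zeta)$,
\[
\bigl|\|y\|^2/N-m_\theta\bigr|\le\delta',\qquad
\|\mathrm{Re}\,y'\|^2\le n(v_\theta+\delta'),\qquad
\|\mathrm{Im}\,y'\|^2\le n(1+\delta').
\]
The decoder looks for the unique bin with an entry $u$ such that $\|\zeta\|^2\le3n$ and the output lies in $\bigcup_{|\theta|\le\theta_0}\cB(u,\theta,\delta')$. For a suitable $\delta'=O(\delta)$, \eqref{eq:aligned} shows that the transmitted entry passes this test at all receivers with high probability.

Entries of other bins are independent of the output. For fixed $y$ and $\theta$, the probability that $y\in\cB(u,\theta,\delta')$ depends only on $\|y\|$. For large $n$, this event implies $ty\in\cB(u,\theta,2\delta')$ for all $t\in[1-1/n,1]$. Its probability is therefore at most the volume of $\cB(u,\theta,2\delta')$ divided by the volume of the corresponding spherical shell, which is at most
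\[
\bigl(\sqrt{v_\theta}/m_\theta\bigr)^ne^{O(\delta)n}.
\]
At the cost of doubling $\delta'$, both the true phase and the tested phase may be rounded to a finite grid that does not depend on $n$. The union bound now shows that all receivers decode if $R+R_0<\min_\theta\log(m_\theta/\sqrt{v_\theta})-O(\delta)$. Finally let $\delta\to0$, decreasing $P$ and $D$ slightly to meet the power constraint.
\end{IEEEproof}

We now deduce the lower bound in Theorem~\ref{thm:main}. For $\theta_0\ge\pi/2$, take $D=\nu$ and $k=0$. For $\theta_0<\pi/2$, take the maximizer in \eqref{eq:Rstar} and consider
\[
t\mapsto\frac{(P+Q+2ct)^2}{D+kt},\qquad -1\le t\le1 .
\]
This function is convex. Its value at $-\cos\theta_0$ is at most its value at $\cos\theta_0$, since otherwise $(D,-k)$ would be better than $(D,k)$. So it is nondecreasing on $[\cos\theta_0,1]$, which means that
\begin{equation}
R(D,k,\theta)\ge R^*\qquad\text{for }|\theta|\le\theta_0 .
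\label{eq:endpoint}
\end{equation}
Comparison with $(\nu,0)$ also gives $(D^2-k^2)/(D+k\cos\theta_0)\ge\nu/4$. Hence $D-|k|\ge(1-\cos\theta_0)\nu/8\to\infty$, and \eqref{eq:lower} is at least $R^*-o(1)$.

To verify Corollary~\ref{cor:half}, put $D'=(D-k)/2$ and $d=\sqrt{D'/\nu}<1$. The function $D+\sqrt{(P-D)(Q-D)}$ is nonincreasing in $D$. With the Cauchy--Schwarz inequality this gives
\[
P+Q+2c\le\bigl(\sqrt{P-D'}+\sqrt{Q-D'}\bigr)^2
\le\frac{\nu-D'}{1-d}+\frac{\max\{P,Q\}-D'}{d}\le\frac{P+Q}{d}.
\]
By \eqref{eq:endpoint}, $R^*\le R(D,k,0)\le\log(1+P/Q)+\frac12\log(\nu/2)$. Now compare with \eqref{eq:blind}.

\subsection{The Upper Bound}

The converse rests on the following entropy inequality, in which $S$ need not be Gaussian.

\begin{thm}
\label{thm:entropy}
Fix $\theta_0\in(0,\pi/2]$, nonzero real numbers $\lambda,\mu$, and $K,\eps>0$. There is a $p_0$ such that the following holds for every $p\ge p_0$ and every $n$.

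Let $X,S$ be random vectors in $\mathbb C^n$ with finite second moments, and let $W$ be a discrete random variable with $h(S|W)$ finite. Let $Z$ be standard Gaussian and independent of $(W,X,S)$. With $Y_\theta$ as in \eqref{eq:model}, put
\[
\Delta(\theta)=\tfrac1n\bigl[h(S|W)-h(Y_\theta|W)\bigr],\qquad T=\lambda(X+S)+\mu(X-S).
\]
Suppose that $\E\|T\|^2\le Np$, and that $\Delta(\theta)\ge\frac12\log p-K$ for all $|\theta|\le\theta_0$. Then there are $\theta_\pm\in[-\theta_0,\theta_0]$, within $\eps$ of $\pm\theta_0$, such that
\begin{equation}
\frac{\Delta(\theta_+)+\Delta(\theta_-)}2\le
\frac12\log\frac{p}{8\bigl(|\lambda|\sin\frac{\theta_0}2+|\mu|\cos\frac{\theta_0}2\bigr)^2}+\eps .
\label{eq:entropy}
\end{equation}
\end{thm}

For $T=X$ or $T=S$, the denominator in \eqref{eq:entropy} is $2(1+\sin\theta_0)$. Theorem~\ref{thm:entropy} is proved in Appendix~\ref{app:entropy}, and the upper bound in Theorem~\ref{thm:main} is deduced from it in Appendix~\ref{app:converse}.

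The idea of the proof is as follows. The hypothesis says that the two-point bound is tight to within a constant. This constant is spread over about $\log p$ scales, so at most scales the bound is almost exactly tight. At such a scale the optimal estimators are almost linear, and they single out a subspace. A genie of negligible cost makes this subspace common to all receivers. Because there are receivers at nearby phases, each of them then knows the part of $(X,S)$ orthogonal to the subspace, at a coarse resolution. What remains is a Gaussian entropy bound inside the subspace.

\subsubsection*{Some Further Remarks}

\begin{enumerate}
\item \emph{Two receivers do not suffice.} Any two receivers can be served at rate $\frac12\log(1+P)$ by time-sharing two Costa codes. For $Q\gg P\gg1$ this exceeds \eqref{eq:extreme} by more than half a bit, and it exceeds \eqref{eq:blind} by one bit.

\item \emph{Size of the discrepancy.} For $\theta_0\le\pi/2$, the argument of \cite{KELW,GS}, applied to the phases $\pm\theta_0$ with a common noise, gives
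\[
C\le\log\bigl(P+Q+1+2\sqrt{PQ}\cos\theta_0\bigr)-\tfrac12\log\bigl(4Q\sin^2\theta_0\bigr).
\]
For $P\gg Q\gg1$ this exceeds the capacity by $\frac12\log\frac{1+\sin\theta_0}{2\sin^2\theta_0}+o(1)$, which is arbitrarily large for short arcs.

\item \emph{Phase feedback.} Suppose that the receiver reports which of $2^b$ equal sectors contains the phase. Then $\theta_0=2^{-b}\pi$. In the limit of Theorem~\ref{thm:main}, the first bit is worth nothing, and any fixed number of bits is worth at most half a bit per symbol.

\item \emph{Order of limits.} The $o(1)$ term is not uniform in $\theta_0$, and it cannot be, since at $\theta_0=0$ the capacity is $\log(1+P)$.
\end{enumerate}

\section{Concluding Remarks}
\label{sec:concl}

We have found the capacity of dirty paper coding with a constant phase error of known maximum size, in the limit of high SNR and INR. A continuum of receivers is strictly more demanding than its two extreme members. Once the phase is uncertain at all, the size of the uncertainty matters very little in this limit.

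The result is asymptotic, and we have not tried to obtain a useful rate of convergence. It does not give the exact capacity at finite SNR. It also leaves open the case in which the arc shrinks as the SNR grows.

\appendices

\section{Proof of Theorem~\ref{thm:entropy}}
\label{app:entropy}

\subsection{Coordinates and Conventions}

Fix $\theta_1<\theta_0$ close to $\theta_0$, and let $t=\tan(\theta_1/2)$. We then choose a small $\delta>0$, a large $L\ge1/\delta$, and a small $\gamma>0$, in this order, and let $p\to\infty$. Constants in $O(\cdot)$ depend only on $\theta_1,\lambda,\mu,K$. Terms $o(\cdot)$ refer to $p\to\infty$ with all these parameters fixed. They are uniform in $n$, in the law of $(W,X,S)$, and in all angles. Matrix norms are Hilbert--Schmidt norms.

Put $A=X+S$, $B=\jj t(S-X)$, and $U=(A,B)$. Then
\begin{equation}
2S=A-\jj B/t,\qquad T=\lambda A+\jj\mu B/t .
\label{eq:ST}
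\end{equation}
Let $e_\ph=(\cos\ph,\sin\ph)$, $U_\ph=e_\ph\cdot U=A\cos\ph+B\sin\ph$, and $U_\ph^\perp=U_{\ph+\pi/2}$. For $|\ph|<\pi/2$ define $\theta=\theta(\ph)$ by $\tan(\theta/2)=t\tan\ph$. Then
\[
X+e^{\jj\theta}S=e^{\jj\theta/2}\sqrt{\alpha_\ph}\,U_\ph,\qquad
\alpha_\ph=(\cos^2\ph+t^2\sin^2\ph)^{-1}.
\]
So the phases $\pm\theta_1$ correspond to the orthogonal directions $\ph=\pm\pi/4$. From \eqref{eq:ST},
\begin{equation}
U_\ph^\perp=g_\ph T+w_\ph U_\ph,\qquad
g_\ph=\bigl(-\lambda\sin\ph+\jj(\mu/t)\cos\ph\bigr)^{-1},
\label{eq:perp}
\end{equation}
where $g_\ph$ and $w_\ph$ are complex scalars of size $O(1)$.

Let $\cJ$ and $\cJ^+$ be the sets of angles within $2\delta$ and $3\delta$, respectively, of $\pm\pi/4$. For small $\delta$ we have $|\theta(\ph)|\le\theta_0$ on $\cJ^+$. Put
\[
\alpha=\min_{\cJ^+}\alpha_\ph=2\cos^2(\theta_1/2)+O(\delta),\qquad\beta=L^2/p .
\]
We use the observations
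\[
\tilde Y_\ph=\sqrt\alpha\,U_\ph+\tilde Z,\qquad
\hat Y_\ph=\sqrt\beta\,U_\ph^\perp+\hat Z,\qquad
O=\sqrt r\,U+Z^\circ ,
\]
with independent standard Gaussian noises, and write $O_\ph=e_\ph\cdot O=\sqrt r\,U_\ph+Z_\ph$. Since $\tilde Y_\ph$ is a degraded version of $Y_{\theta(\ph)}$,
\begin{equation}
n\Delta(\theta(\ph))\le h(S|W)-n\log2\pi e-I(U;\tilde Y_\ph|W),\qquad\ph\in\cJ^+ .
\label{eq:basic}
\end{equation}

The precision $r$ will be averaged. Let $d=\frac12\log(\alpha/\beta)$, and define $\ell$ by $(\sinh\ell)/\ell=\cosh d$. Then $\ell\ge d$ and $2\ell=(1+o(1))\log p$. Put
\[
\langle x\rangle=\frac1{2\ell}\int_{(\log p)/p}^{\alpha/2}x(r)\,\frac{dr}r ,
\]
so that $\langle1\rangle=1-o(1)$. A quantity $x(r)\ge0$ is \emph{negligible}, written $\negl$, if $\langle x\rangle=o(n)$. In that case $\sqrt{nx}$ is negligible too.

We use three standard facts.
\begin{enumerate}
\item[(F1)] If two observations of $U$ are conditionally independent given $U$ and the side information, then conditioning on one can only reduce the information in the other.
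\item[(F2)] If a vector $u\in\mathbb R^N$ can be estimated from the side information with mean squared error $e$, then $u$ plus independent standard noise carries at most $n\log(1+e/N)\le e/2$ further nats.
\item[(F3)] The derivative in $r$ of $I(u;\sqrt r\,u+Z)$ is half the minimum mean squared error of estimating $u$ \cite{GSV}.
\end{enumerate}

\subsection{The Estimators Are Almost Linear}

Let $f=\E[Z^\circ|O,W]$ and $f_\ph=\E[Z_\ph|O_\ph,W]$.

\begin{lemma}
\label{lem:add}
For $\ph\in\cJ^+$, $\E\|f_\ph-e_\ph\cdot f\|^2$ is negligible, and $\langle\E\|f_\ph\|^2\rangle\ge n-o(n)$.
\end{lemma}

\begin{IEEEproof}
Write $h=h(S|W)$, $I(r)=I(U;O|W)$, and $I_\ph(r)=I(U;O_\ph|W)$. Let $\ph'\in\cJ^+$ be perpendicular to $\ph$, and put
\[
i(r)=I(O_\ph;O_{\ph'}|W)=I_\ph(r)+I_{\ph'}(r)-I(r).
\]
By \eqref{eq:ST}, $\sqrt r\,S$ can be estimated from $O$ with mean squared error $O(n)$. Hence $I(r)\ge h+n\log r-O(n)$. By \eqref{eq:perp} and (F2), $I_\ph(1/p)\ge I(1/p)-O(n)$. By \eqref{eq:basic} and the hypothesis, $I_\ph(\alpha)\le h-\frac n2\log p+O(n)$. Therefore
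\begin{equation}
i(\alpha)\le h-n\log p+O(n),\qquad i(1/p)\ge h-n\log p-O(n).
\label{eq:slack}
\end{equation}
By (F3), $2rI_\ph'=N-\E\|f_\ph\|^2$ and $2rI'=2N-\E\|f\|^2$. Since $f_\ph$ is a conditional expectation of $e_\ph\cdot f$,
\[
2r\,i'(r)=\E\|f_\ph-e_\ph\cdot f\|^2+\E\|f_{\ph'}-e_{\ph'}\cdot f\|^2 .
\]
The first claim now follows from \eqref{eq:slack}. The second follows from $I_\ph(\alpha)-I_\ph(1/p)\le\frac n2\log p+O(n)$.
\end{IEEEproof}

Given $(U,W)$, expand $f_\ph$ in Hermite polynomials of $Z_\ph$:
\[
f_\ph=a_\ph+J_\ph Z_\ph+q_\ph .
\]
Here $a_\ph$ and $J_\ph$ are functions of $(U,W)$, and $q_\ph$ collects the terms of degree at least two. The Jacobian of $f_\ph$ is $\nabla f_\ph=\mathbf I-r\,\mathrm{Cov}(U_\ph|O_\ph,W)$, which is symmetric and at most $\mathbf I$. Gaussian integration by parts gives $J_\ph=\E[\nabla f_\ph|U,W]$, and
\begin{equation}
\E\tr J_\ph=\E\langle f_\ph,Z_\ph\rangle=\E\|f_\ph\|^2=\E\|J_\ph\|^2+\E\|a_\ph+q_\ph\|^2\le N .
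\label{eq:trace}
\end{equation}
Let the subscripts $1$ and $2$ denote the perpendicular directions $-\pi/4+3\delta$ and $\pi/4+3\delta$. Let $a$ be the pair of vectors with $e_1\cdot a=a_1$ and $e_2\cdot a=a_2$.

\begin{lemma}
\label{lem:lin}
For $\ph\in\cJ$, the mean squares of $a_\ph-e_\ph\cdot a$, $J_\ph-J_1$, $J_\ph-J_2$ and $q_\ph$ are negligible. Moreover, there is a symmetric matrix $\tilde J_\ph\preceq\mathbf I$, a function of $(\tilde Y_\ph,W)$ and $r$, such that $\E\tilde J_\ph=\E J_\ph$ and $\E\|\tilde J_\ph-J_\ph\|^2$ is negligible.
\end{lemma}

\begin{IEEEproof}
Write $e_\ph=c_1e_1+c_2e_2$, so that $|c_1|,|c_2|\ge\sin\delta$. By Lemma~\ref{lem:add}, $f_\ph-c_1f_1-c_2f_2$ has negligible mean square. Condition on $(U,W)$. The constant part of this function of $(Z_1,Z_2)$ is $a_\ph-e_\ph\cdot a$. Its linear part is $c_1(J_\ph-J_1)Z_1+c_2(J_\ph-J_2)Z_2$.

Next project orthogonally to all sums of a function of $Z_1$ and a function of $Z_2$. This removes $f_1$ and $f_2$. A Hermite component of degree $m\ge2$ in $Z_\ph=c_1Z_1+c_2Z_2$ keeps the fraction $1-c_1^{2m}-c_2^{2m}\ge2c_1^2c_2^2$ of its squared norm. This proves the first claim.

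For the second, realize $O_\ph$ as $\sqrt{r/\alpha}\,\tilde Y_\ph+\sqrt{1-r/\alpha}\,Z'$ with $Z'$ independent, and let $\tilde J_\ph=\E[\nabla f_\ph|\tilde Y_\ph,W]$. Integration by parts in $Z'$ gives
\[
\sqrt{1-r/\alpha}\,(\tilde J_\ph-J_\ph)=\E[q_\ph Z'^{\mathsf T}|U,\tilde Z,W].
\]
For $r\le\alpha/2$, Bessel's inequality then gives $\E\|\tilde J_\ph-J_\ph\|^2\le2\E\|q_\ph\|^2$.
\end{IEEEproof}

\subsection{A Genie That Reveals the Linear Part}

\begin{lemma}
\label{lem:genie}
There is a random vector $\Sigma$, jointly distributed with $(U,W)$ and not depending on $r$, with the following properties. Write $W'=(W,\Sigma)$, and take all observation noises independent of $(U,W')$.
\begin{enumerate}
\item[(a)] For all $\ph\in\cJ$,
$\ n\Delta(\theta(\ph))\le h(S|W')-n\log2\pi e-I(U;\tilde Y_\ph|W')+\delta n$.
\item[(b)] There is a symmetric matrix $J\preceq\mathbf I$, a function of $W'$ and $r$, such that $\langle\E\tr J\rangle\ge n-o(n)$ and $\E\|J_\ph-J\|^2$ is negligible for $\ph\in\cJ$ and for the directions $1$ and $2$.
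\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We work conditionally on $W$. Given angles $\chi_0=-\pi/4$, $\chi_1=\pi/4$ and $\chi_2,\chi_3,\ldots\in\cJ$, define a Markov chain as follows. Draw $U^{(1)}$ from the law of $U$, and let $\Sigma$ be an observation of it of the form $\tilde Y_{\chi_0}$. For $m\ge1$, let $\tilde Y^{(m)}$ be a fresh observation of $U^{(m)}$ of the form $\tilde Y_{\chi_m}$, and draw $U^{(m+1)}$ from the posterior law of $U$ given this observation alone. Both $(U^{(m)},\tilde Y^{(m)})$ and $(U^{(m+1)},\tilde Y^{(m)})$ have the law of $(U,\tilde Y_{\chi_m})$.

Let $H_m=I(\Sigma;U^{(m)}|W)$. By data processing and \eqref{eq:slack},
\begin{align}
H_2&\le h(S|W)-n\log p+O(n),\label{eq:H2}\\
H_{m+1}&\le I(\Sigma;\tilde Y^{(m)}|W)=H_m-I(\Sigma;U^{(m)}|\tilde Y^{(m)},W).\label{eq:Hstep}
\end{align}
By \eqref{eq:perp}, $U^{(m)}$ and $U^{(m+1)}$ both lie within root-mean-square distance $O(\sqrt{np})$ of the same linear function of $\tilde Y^{(m)}$. Hence $U^{(m)}$ lies within $O(m\sqrt{np})$ of a function of $\Sigma$, and
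\begin{equation}
H_m\ge h(S|W)-n\log(m^2p)-O(n).
\label{eq:Hlow}
\end{equation}

Choose the angles greedily. If for $m\ge2$ some $\chi_m\in\cJ$ makes the last term of \eqref{eq:Hstep} exceed $\delta n$, use it; otherwise stop. By \eqref{eq:H2}--\eqref{eq:Hlow}, any index that is reached satisfies $(m-2)\delta\le2\log m+O(1)$. So we stop at an index $m$ bounded independently of $n$ and $p$. Identify $U$ with $U^{(m)}$. Then $I(\Sigma;U|\tilde Y_\ph,W)\le\delta n$ for all $\ph\in\cJ$, and
\[
I(U;\tilde Y_\ph|W)-I(U;\tilde Y_\ph|W')=I(\Sigma;\tilde Y_\ph|W)\ge I(\Sigma;U|W)-\delta n\ge I(\Sigma;S|W)-\delta n .
\]
With \eqref{eq:basic}, this proves (a).

Let $J$ be $\tilde J_{\chi_0}$ evaluated at $(\Sigma,W)$. By Lemma~\ref{lem:lin}, $J$ is close to $J_1(U^{(1)})$, and both $J_1(U^{(i)})$ and $J_1(U^{(i+1)})$ are close to $\tilde J_{\chi_i}(\tilde Y^{(i)})$. Here ``close'' means that the difference has negligible mean square. The number of steps is bounded, so $J$ is close to $J_1(U)$. Lemmas~\ref{lem:add} and~\ref{lem:lin} and \eqref{eq:trace} now give (b).
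\end{IEEEproof}

\subsection{Passing From the Noise Level to Intermediate Scales}

Let $F_\ph=I(U;\hat Y_\ph|\tilde Y_\ph,W')$. By \eqref{eq:perp} and (F2), $0\le F_\ph\le O(n\log L)$.

\begin{lemma}
\label{lem:swap}
There is a random angle $\Phi$, independent of everything else and with density at most $1/(4\delta)$, that lies within $\delta+o(1)$ of each of $\pm\pi/4$ with probability $\frac12$, and for which
\begin{equation}
n\,\E\Delta(\theta(\Phi))\le\bigl\langle h(\sqrt r\,S|O,W')+\E F_\Phi-n\log2\pi e\bigr\rangle-\frac n2\log(\alpha\beta)+\delta n+o(n).
\label{eq:swap}
\end{equation}
\end{lemma}

\begin{IEEEproof}
For a positive definite $2\times2$ matrix $\Lambda$, let
\[
G(\Lambda)=I(U;\Lambda^{1/2}U+Z^\circ|W')-\frac n2\log\det\Lambda .
\]
By (F3), $G$ is continuous. Let $\Xi_\ph=2e_\ph e_\ph^{\mathsf T}-\mathbf I$, and let $G(\ph,d',s)$ be the value of $G$ at
$\Lambda=s(\cosh d'\,\mathbf I+\sinh d'\,\Xi_\ph)$.
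This matrix has eigenvalue $se^{d'}$ along $e_\ph$ and $se^{-d'}$ across it.

Independent Gaussian observations add their precision matrices. Apply (F1) to the two observations with precisions $\sinh u\,(\Lambda\pm s\Xi_{\ph+\pi/4})\succeq0$, conditionally on one with precision $e^{-u}\Lambda$. The determinant terms cancel, and we obtain
\begin{equation}
G(\ph+\eta,d'',s)+G(\ph-\eta,d'',s)\ge G(\ph,d',se^u)+G(\ph,d',se^{-u}),
\label{eq:sub}
\end{equation}
where $\cosh d''=\cosh d'\cosh u$ and $\tan2\eta=\tanh u/\sinh d'$. For $d'=0$ we have $\eta=\pi/4$.

Start from $d'=0$ and apply \eqref{eq:sub} successively with $u=\ell/2,\ell/4,\dots$. Call the resulting parameters $d_i$ and $\eta_i$. By induction on $m$, for independent uniform signs,
\[
\E\,G\Bigl(\ph+\sum_{i\le m}\pm\eta_i,\ d_m,\ s\Bigr)\ge\E\,G\Bigl(s\exp\Bigl(\sum_{i\le m}\pm2^{-i}\ell\Bigr)\mathbf I\Bigr).
\]
Let $m\to\infty$. Since $\prod_i\cosh(2^{-i}\ell)=(\sinh\ell)/\ell$, we have $d_m\to d$. The sum on the right becomes uniform on $[-\ell,\ell]$. Also $\eta_1=\pi/4$ and $\sum_{i\ge2}\eta_i\le\ell/\sinh(\ell/2)=o(1)$.

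Take $s=\sqrt{\alpha\beta}$, let $\ph$ be uniform on $[-\delta,\delta]$, and put $\Phi=\ph+\sum_i\pm\eta_i$. The two sides are evaluated by
\begin{align*}
G(\Phi,d,s)&=I(U;\tilde Y_\Phi|W')+F_\Phi-\tfrac n2\log(\alpha\beta),\\
G(r\mathbf I)&\ge I(S;O|W')-n\log r=h(S|W')-h(\sqrt r\,S|O,W').
\end{align*}
The range of $r$ contains $[\beta,\alpha]$. The part of it omitted from $\langle\cdot\rangle$ has weight $o(1)$, and $h(\sqrt r\,S|O,W')\le O(n)$ for every $r$. Lemma~\ref{lem:genie}(a) now gives \eqref{eq:swap}.
\end{IEEEproof}

\subsection{Bounding the Two Terms}

Fix $r\in[(\log p)/p,\alpha/2]$. Let $V$ be the span of the eigenvectors of $J$ with eigenvalue at most $\gamma$. Let $v=\dim V$, let $\Pi$ be the projection onto $V$, and let $\Pi^\perp=\mathbf I-\Pi$. Let $s_1,\dots,s_v\in[0,1]$ be the singular values of the map $u\mapsto\Pi^\perp\jj u$ on $V$. Finally put
\[
x=N-v-\tr J+\gamma N .
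\]
All of these are functions of $W'$. We have $x\ge\tr\Pi^\perp(\mathbf I-J)\ge0$, and by Lemma~\ref{lem:genie}(b),
\begin{equation}
\langle\E(v+x)-n\rangle\le2\gamma n+o(n).
\label{eq:dim}
\end{equation}

\begin{lemma}
\label{lem:fine}
\[
h(\sqrt r\,S|O,W')\le n\log\frac{2\pi e}4+(n-\E v)\log\delta+\frac12\E\sum_{i=1}^v\log\Bigl(\frac{s_i^2}{t^2}+O(\delta)\Bigr)
+O(\delta^{-2})(\E x+\gamma n)+\delta n+\negl .
\]
\end{lemma}

\begin{IEEEproof}
For $i=1,2$, estimate $\sqrt r\,U_i$ by $O_i-\Pi^\perp f_i$. The error is $\Pi Z_i+\Pi^\perp(Z_i-f_i)$, and
\[
Z_i-f_i=(\mathbf I-J)Z_i+(J-J_i)Z_i-(a_i+q_i).
\]
We have $\tr\Pi^\perp(\mathbf I-J)^2\le x$. By \eqref{eq:trace} and Lemma~\ref{lem:genie}(b),
\[
\E\|a_i+q_i\|^2=\E\tr(J_i-J_i^2)\le\E\tr(J-J^2)+\negl\le\E x+\gamma N+\negl .
\]
So $\E\|\Pi^\perp(Z_i-f_i)\|^2\le O(\E x+\gamma n)+\negl$.

By \eqref{eq:ST}, we get an estimate of $2\sqrt r\,S$ with error $\xi+\xi'$, where $\E\|\xi'\|^2\le O(\E x+\gamma n)+\negl$. Given $W'$, the vector $\xi$ is centered Gaussian with covariance $\Gamma=\Pi+t^{-2}\Pi'$, where $\Pi'$ is the projection onto $\jj V$. Comparison with the Gaussian density of covariance $\Gamma+\delta\mathbf I$ gives
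\[
h(2\sqrt r\,S|O,W')\le n\log2\pi+\tfrac12\E\log\det(\Gamma+\delta\mathbf I)+(1+\delta)n+\delta^{-2}\E\|\xi'\|^2 .
\]
The numbers $s_i$ are the sines of the principal angles between $V$ and $\jj V$. Write $\Gamma=MM^{\mathsf T}$ with $M(u,u')=u+\jj u'/t$ on $V\oplus V$. Passing to $M^{\mathsf T}M$ gives
\[
\det(\Gamma+\delta\mathbf I)=\delta^{N-2v}\prod_{i=1}^v\bigl[(1+\delta)(t^{-2}+\delta)-t^{-2}(1-s_i^2)\bigr].
\]
Subtracting $N\log2$ completes the proof.
\end{IEEEproof}

The next lemma is where receivers at nearby phases are used.

\begin{lemma}
\label{lem:common}
$\E\,I(U;\Pi^\perp\hat Y_\Phi|\tilde Y_\Phi,W')\le O(\delta)n+\negl$, where the expectation is over $\Phi$.
\end{lemma}

\begin{IEEEproof}
All information terms below are conditioned on $W'$. Put $b_\ph=\sqrt r\,JU_\ph-e_\ph\cdot a$. This function of $(U,W')$ is linear in $e_\ph$. By Lemmas~\ref{lem:lin} and~\ref{lem:genie}, for $\ph\in\cJ$ it is estimated by $JO_\ph-f_\ph$ with a negligible mean squared error $e(\ph)$.

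Let $\sin\eta=\delta/\sqrt{rp}$, so that $\eta=o(1)$, and let $\ph'=\ph+\eta$. By linearity,
\[
\frac{\sqrt\beta}\gamma JU_\ph^\perp
=\frac L{\gamma\delta}\,b_{\ph'}-\frac{L\cos\eta}{\gamma\delta}\,b_\ph+\frac L{\gamma\sqrt{rp}}\,e_{\ph+\pi/2}\cdot a .
\]
Let $\Omega_1,\Omega_2,\Omega_3$ be the three terms on the right, each with independent Gaussian noise of variance $1/3$ added. The eigenvalues of $J/\gamma$ on $V^\perp$ exceed one, so $\Pi^\perp\hat Y_\ph$ is a degraded version of $\Omega_1+\Omega_2+\Omega_3$. Also $O_\ph$ is a degraded version of $\tilde Y_\ph$. By (F1),
\[
I(U;\Pi^\perp\hat Y_\ph|\tilde Y_\ph)\le\sum_{i=1}^3I(U;\Omega_i|O_\ph).
\]
By (F2), the third term is $o(n)$, because $rp\ge\log p$ and $\E\|a\|^2\le2N$. Likewise
\[
I(U;\Omega_2|O_\ph)+I(U;\Omega_1|O_{\ph'})\le\tfrac32\bigl(L/\gamma\delta\bigr)^2\bigl(e(\ph)+e(\ph')\bigr).
\]
This is negligible on average over $\ph=\Phi$, since $\Phi$ and $\Phi+\eta$ lie in $\cJ$ and have density at most $1/(4\delta)$.

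It remains to bound
\[
I(U;\Omega_1|O_\ph)-I(U;\Omega_1|O_{\ph'})=I(\Omega_1;O_{\ph'})-I(\Omega_1;O_\ph).
\]
By \eqref{eq:perp}, $\sqrt r\,U_{\ph'}=(1+o(1))\sqrt r\,U_\ph+\delta g_\ph T/\sqrt p$, where the first coefficient is a complex scalar. Hence, for large $p$, $O_{\ph'}$ is a degraded version of the pair
\[
O^+=\sqrt{(1+2\delta)r}\,U_\ph+Z',\qquad O^T=\sqrt{\delta/p}\;g_\ph T+Z'' .
\]
Since $O_\ph$ is a degraded version of $O^+$, the difference above is at most $I(U;O^+|O_\ph)+I(U;O^T)$. By (F3) and (F2), this is $O(\delta)n$.
\end{IEEEproof}

Let $g_\pm=g_{\pm\pi/4}$. By \eqref{eq:perp}, these have the same modulus $g$. If $\sigma$ is the absolute sine of the angle between them, then
\begin{equation}
g^2=\frac2{\lambda^2+\mu^2/t^2},\qquad
\sigma=\frac{2|\lambda\mu|/t}{\lambda^2+\mu^2/t^2},\qquad
\frac{g^2}{1+\sigma}=\frac2{(|\lambda|+|\mu|/t)^2}.
\label{eq:g}
\end{equation}

\begin{lemma}
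\label{lem:coarse}
\[
\E F_\Phi\le\frac{n-\E v}2+\frac12\E\sum_{i=1}^v\log\frac{2L^2g^2}{1+\sigma s_i}+O(\delta)n+\negl .
\]
\end{lemma}

\begin{IEEEproof}
Let $\Pi_\pm$ be the projections onto $V_\pm=g_\pm^{-1}V$. Put
\[
H=\Pi_+-\Pi_-,\qquad M_\pm=\tfrac12(\mathbf I\pm\operatorname{sgn}H).
\]
Then $M_\pm\succeq0$ and $M_++M_-=\mathbf I$. The matrix $H^2$ commutes with $\Pi_\pm$, and $\Pi_\pm H\Pi_\pm=\pm\Pi_\pm H^2$. Therefore
\[
\Pi_\pm M_\pm\Pi_\pm=\tfrac12\Pi_\pm(\mathbf I+|H|).
\]
For $u\in V_\pm$, $\langle u,H^2u\rangle$ is the squared distance from $u$ to $V_\mp$. So $|H|$ has eigenvalues $\sigma s_i$ on $V_\pm$, and the quadratic form $M_\pm$ restricted to $V_\pm$ has determinant $\prod_i\frac{1+\sigma s_i}2$.

Let $\ph\in\cJ$ be near $\pm\pi/4$, and put
\[
T^0=\frac{\hat Y_\ph-\sqrt{\beta/\alpha}\,w_\ph\tilde Y_\ph}{Lg_\pm}.
\]
By \eqref{eq:perp} and $L\ge1/\delta$, we have $\E\|T^0-T/\sqrt p\|^2=O(\delta^2)n$. Given $(\Pi^\perp\hat Y_\ph,\tilde Y_\ph,W')$, the vector $T^0$ ranges over a coset of $V_\pm$. Compare its law with the density proportional to $\exp(-\langle T^0,M_\pm T^0\rangle/2)$ on that coset. This gives
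\[
h(\Pi\hat Y_\ph|\Pi^\perp\hat Y_\ph,\tilde Y_\ph,W')\le\frac{\E\langle T,M_\pm T\rangle}{2p}+O(\delta)n
+\frac12\E\sum_{i=1}^v\log\frac{2\pi\cdot2L^2g^2}{1+\sigma s_i}.
\]
Subtracting the noise entropy $\frac12\E v\log2\pi e$ gives a bound on $I(U;\Pi\hat Y_\ph|\Pi^\perp\hat Y_\ph,\tilde Y_\ph,W')$. Averaged over the two signs, the first term on the right is $\E\|T\|^2/(4p)\le n/2$. Adding Lemma~\ref{lem:common} completes the proof.
\end{IEEEproof}

\subsection{Conclusion of the Proof}

The function $s^2/(1+\sigma s)$ is increasing on $[0,1]$. So when we add Lemmas~\ref{lem:fine} and~\ref{lem:coarse}, we may replace every $s_i$ by $1$. Put
\[
c_*=\frac{2g^2}{t^2(1+\sigma)},\qquad \kappa=\log\frac L\delta+\frac12\log\frac{c_*}e .
\]
For a constant $C_0=O(1)$ we obtain
\[
h(\sqrt r\,S|O,W')+\E F_\Phi-n\log2\pi e\le\frac n2\log\frac{c_*L^2}{16}+\kappa(\E v-n)+\frac{C_0}{\delta^2}(\E x+\gamma n)+O(\delta)n+\negl .
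\]
Choose $L$ so large that $\kappa\ge C_0/\delta^2$, and then take $\gamma=\delta/\kappa$. Since $x\ge0$, \eqref{eq:dim} shows that the second and third terms on the right have average at most $3\delta n+o(n)$. Substitute into \eqref{eq:swap}, and use $\beta=L^2/p$ and \eqref{eq:g}:
\[
\E\Delta(\theta(\Phi))\le\frac12\log\frac{c_*p}{16\alpha}+O(\delta)+o(1)
=\frac12\log\frac p{8\bigl(|\lambda|\sin\frac{\theta_1}2+|\mu|\cos\frac{\theta_1}2\bigr)^2}+O(\delta)+o(1).
\]
The phase $\theta(\Phi)$ lies within $O(\delta)$ of each of $\pm\theta_1$ with probability $\frac12$. On each of these two events, choose a phase at which $\Delta$ is at most its conditional mean. Taking $\theta_1$ close to $\theta_0$, then $\delta$ small, and then $p$ large proves Theorem~\ref{thm:entropy}.

\section{Proof of the Converse in Theorem~\ref{thm:main}}
\label{app:converse}

The capacity is nonincreasing in $\theta_0$, so we may assume that $\theta_0\le\pi/2$. Suppose that the upper bound fails. Then, by Fano's inequality, there are an $\eta>0$, a sequence of pairs $(P,Q)$ with $\nu\to\infty$, and a code for each pair, such that $I(W;Y_\theta)\ge n(R^*+\eta)$ for all $|\theta|\le\theta_0$.

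Let $m(\theta)=\E\|Y_\theta\|^2/N$. We have $h(S|W)=n\log2\pi eQ$ and $h(Y_\theta)\le n\log2\pi e\,m(\theta)$. Therefore
\begin{equation}
R^*+\eta\le\log\frac{m(\theta)}Q+\Delta(\theta),\qquad|\theta|\le\theta_0 .
\label{eq:fano}
\end{equation}
Since $R^*\ge R(\nu,0,\theta_0)$ and $m(\theta)\le2(P+Q)+1$, it follows that $\Delta(\theta)\ge\frac12\log\nu-O(1)$. So the hypothesis on $\Delta$ in Theorem~\ref{thm:entropy} holds whenever $p$ is a fixed multiple of $\nu$. Passing to a subsequence, we may assume that $Q/P$ converges in $[0,\infty]$.

\emph{Case 1: the limit is $0$ or $\infty$.} Then $m(\theta)=(1+o(1))(P+Q)$. Apply Theorem~\ref{thm:entropy} with $p=\nu$, taking $T=S$ or $T=X$, respectively. With \eqref{eq:fano}, this gives
\[
R^*+\eta\le\log\Bigl(1+\frac PQ\Bigr)+\frac12\log\frac\nu{2(1+\sin\theta_0)}+\eps+o(1).
\]
By \eqref{eq:maxk}, the right side is $R^*+\eps+o(1)$. This is a contradiction for $\eps<\eta$.

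\emph{Case 2: the limit is positive and finite.} Let $c'=\E\langle X,S\rangle/N$. Along a further subsequence, $(P,Q,c')/\nu\to(\bar P,\bar Q,\bar c)$. Put
\[
\bar m=\bar P+\bar Q+2\bar c\cos\theta_0>0,\qquad m_\pm=\bar P+\bar Q\pm2\bar c ,
\]
and define $\Psi^*>0$ by $R^*(\bar P,\bar Q,\theta_0)=\log(\bar m/\bar Q)+\frac12\log\Psi^*$. Scaling an optimal pair $(D,k)$ for $(\bar P,\bar Q)$ by $\nu$ shows that
\begin{equation}
R^*(P,Q,\theta_0)\ge\log(\bar m/\bar Q)+\tfrac12\log(\nu\Psi^*)-o(1).
\label{eq:scale}
\end{equation}

We choose $T$ by duality. For $a,b>0$ define $\Psi(a,b)$ by
\[
\frac1{8\Psi(a,b)}=\frac{\sin^2(\theta_0/2)}a+\frac{\cos^2(\theta_0/2)}b ,
\]
and consider the convex set
\[
\mathcal K=\bigl\{(a,b):a\le m_+,\ b\le m_-,\ (m_+-a)(m_--b)\ge(\bar P-\bar Q)^2\bigr\}.
\]
Let $(a,b)\in\mathcal K$ with $a,b>0$, and write $a=2(D+k)$ and $b=2(D-k)$. The constraints say that $(D,k)$ is admissible for $(\bar P,\bar Q)$ and that $(\bar c-k)^2\le(\bar P-D)(\bar Q-D)$. Also $\Psi(a,b)=(D^2-k^2)/(4(D+k\cos\theta_0))$. Since $\cos\theta_0\ge0$, the definition of $R^*$ gives $\Psi(a,b)\le\Psi^*$.

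Thus $\mathcal K$ is disjoint from the open convex set $\{a,b>0:\Psi>\Psi^*\}$, and a line separates them. Its normal has nonnegative coordinates, which we write as $(\lambda^2,\mu^2)$, with signs chosen so that $\lambda\mu(\bar P-\bar Q)\le0$. The supremum of $\lambda^2a+\mu^2b$ over the first set is at most its infimum over the second. Evaluating both gives
\[
\lambda^2m_++\mu^2m_-+2\lambda\mu(\bar P-\bar Q)\le8\Psi^*\bigl(|\lambda|\sin\tfrac{\theta_0}2+|\mu|\cos\tfrac{\theta_0}2\bigr)^2 .
\]
If $\Psi^*$ is replaced by $e^\eps\Psi^*$, the inequality becomes strict, and we may perturb $\lambda$ and $\mu$ so that both are nonzero. The left side bounds $\limsup\E\|T\|^2/(N\nu)$ from above. So Theorem~\ref{thm:entropy} applies with
\[
p=8e^\eps\nu\Psi^*\bigl(|\lambda|\sin\tfrac{\theta_0}2+|\mu|\cos\tfrac{\theta_0}2\bigr)^2 ,
\]
and gives $\frac12(\Delta(\theta_+)+\Delta(\theta_-))\le\frac12\log(\nu\Psi^*)+2\eps$.

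Finally, the part of $m(\theta)$ that is odd in $\theta$ nearly cancels between $\theta_+$ and $\theta_-$, so $\frac12(m(\theta_+)+m(\theta_-))\le\nu(\bar m+O(\eps)+o(1))$. Average \eqref{eq:fano} over $\theta_\pm$, and use the concavity of the logarithm and \eqref{eq:scale}. This gives $\eta\le O(\eps)+o(1)$, a contradiction for small $\eps$.

\end{document}
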